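\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mk}{\mathcal{M}_k}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ct}{\mathbin{\lrcorner}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Monotone Cooperative Game Abstractions of Any Fixed Order\\ Can Be Learned from $O(n\log n)$ Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many teams must be observed before we can predict the performance of the others and pay their members fairly? A cooperative game abstraction (CGA) of order $k$ on $n$ players has about $n^k$ parameters, and in general about $n^k$ observations are needed to learn it. We show that one classical assumption removes the order from the exponent. If adding a player never hurts a team, then for every fixed $k$ and $\eps$, $O(n\log n)$ random teams suffice to explain all but an $\eps$ fraction of the variance in performance. No sparsity, low rank or boundedness is assumed, and with noisy observations the rate $n\log n$ is optimal for every $k\ge2$. If the true game is arbitrary, the estimator competes with its best monotone abstraction. For monotone CGAs observed at $k$ participation rates, it also recovers the Shapley Values inside a typical team of every size. These results follow from a new structure theorem for monotone polynomials: any two that are far apart are distinguished by a test with only $O(kn)$ parameters.
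\end{abstract}

\section{Introduction}

Consider an organization with $n$ members and a record of how some of its teams have performed. It wants to forecast the performance of teams it has not tried, and to split the output of each team among its members. Yan, Kroer and Peysakhovich \cite{ykp} proposed a single model for both tasks. Their cooperative game abstraction (CGA) of order $k$ keeps the interactions among at most $k$ players and discards the rest. Once it is fitted, both the characteristic function and the Shapley Value can be read off its weights.

The obstacle is the amount of data. The identification results of \cite{ykp} use at least $\binom nk$ teams, and the authors accordingly advise keeping the order as low as possible. They also pursue two routes to a number of observations closer to $n$. Each has a cost.
\begin{enumerate}
\item One can restrict the weights, to low rank as in their experiments or to a bounded $\ell_1$ norm as in their PMAC bound. These restrictions are hard to justify from what one knows about the players.
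\item One can ask only for a small multiplicative error on most teams. But the values of large random teams are often concentrated, so a predictor may meet this goal without being able to tell a good team from a bad one.
\end{enumerate}

We take a different route. The only assumption we make on the abstraction is \emph{monotonicity}: adding a player does not lower the value of a team. This holds, for example, whenever a team may leave a member idle. We measure error as a fraction of the \emph{variance} of team performance, so that predicting the mean earns no credit.

It is not evident that monotonicity should help. Monotone CGAs form a cone of full dimension, and every CGA becomes monotone once large enough individual terms are added. Nevertheless, at any fixed relative accuracy this cone turns out to be almost as small as the space of additive games.

\textbf{Our Contribution:} For every fixed order and accuracy we prove the following. (i) Monotone CGAs of unit variance have metric entropy $O(n\log n)$ (Theorem~\ref{thm:cover}). This is deduced from a structure theorem for monotone polynomials (Theorem~\ref{thm:tree}). (ii) From $O(n\log n)$ noisy observations of an arbitrary game, one can fit a monotone CGA that is nearly as good as the best one (Theorem~\ref{thm:learn}). (iii) The rate is optimal for each $k\ge2$, whereas $\Omega(n^k)$ observations are needed without monotonicity (Theorem~\ref{thm:lower}). (iv) When the model is correct, the fit yields accurate Shapley Values inside teams of all sizes, including sizes that never occur in the data (Theorem~\ref{thm:shapley}).

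These are statements about sample size as $n$ grows, for data in which each player takes part with a constant probability. The constants in our proof grow very quickly with $k$ and $1/\eps$, and our estimator does not run in polynomial time.

\section{Related Work}

We know of no earlier sample bound below $n^k$ for monotone games of order $k$ when error is measured against the variance. The closest results fall into four groups.

\textbf{Learning Characteristic Functions:} CGAs are the $k$-additive games of \cite{grabisch}, and the case $k=2$ goes back to \cite{dp}. Identification and PAC bounds for every order are given in \cite{ykp}, and other classes of games are treated in \cite{bpz}. Monotone set functions are also the parameters of Choquet integral models \cite{choquet}, whose VC dimension is studied in \cite{vc}. Monotone Boolean functions of unrestricted order can be learned from $2^{\tilde O(\sqrt n)}$ examples \cite{bt}. For submodular functions there are guarantees with multiplicative error \cite{bh} and with error relative to the range \cite{fv}.

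\textbf{Learning Low Degree Polynomials:} The algorithm of \cite{lmn} estimates all of the roughly $n^k$ coefficients. Eskenazis and Ivanisvili \cite{ei} discovered that $O(\log n)$ examples suffice for polynomials with values in $[-1,1]$, and \cite{eis} relates this to metric entropy through the junta theorem of \cite{dfko}. See \cite{dmvv} for uniform error. This line of work is nearest to ours in spirit, since a pointwise inequality collapses the entropy of a class of dimension $n^k$. Its error is measured against the supremum norm. For the game $v(C)=|C|$ the squared range already exceeds the variance by a factor of order $n$, and at the corresponding accuracy the bound of \cite{ei} is no better than $n^k$. Monotone games are in general far from juntas.

\textbf{Computing the Shapley Value:} The Shapley Value of one fixed coalition can be estimated from samples \cite{bsv}, or from $O(n\log n)$ chosen evaluations \cite{mw}. Order $k$ surrogates are used for this purpose in \cite{pkh,polyshap}, and computing it exactly in a game of order $k$ takes $\Theta(n^{\lceil k/2\rceil})$ evaluations \cite{um}. As in \cite{ykp}, we want a single fitted model that evaluates many different teams and divides the value of each.

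\textbf{Structure of Polynomials:} A polynomial whose coefficient tensor has only small matrix flattenings behaves like a Gaussian variable. This principle underlies the fourth moment theorem \cite{np} and the decompositions in \cite{kane,ds,hmp}. It is the intuition for our Lemma~\ref{lem:double}, which we prove directly. Our greedy decompositions follow Frieze and Kannan \cite{fk}. The step that is specific to monotonicity, in which one tensor is examined in turn from the viewpoints of different players, appears to be new.

\section{Cooperative Game Theory Preliminaries}

\begin{defn}
A \textbf{game} on the players $[n]$ is a function $v:2^{[n]}\to\R$ with $v(\emptyset)=0$. It is \textbf{monotone} if $v(C)\le v(C')$ whenever $C\subseteq C'$. It is a \textbf{CGA of order $k$} if there are weights $\omega_S$ with
\[
v(C)=\sum_{S\subseteq C,\ 1\le|S|\le k}\omega_S\qquad\text{for every team }C.
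\]
We write $\Mk$ for the cone of monotone CGAs of order $k$. Their weights may have either sign.
\end{defn}

\begin{defn}
The \textbf{Shapley Value} of $i$ within a team $C\ni i$ is $\varphi_i^C(v)=\E[v(S\cup\{i\})-v(S)]$, where $S$ is the set of predecessors of $i$ in a uniformly random ordering of $C$. We write $\varphi(v)\in\R^n$ for the vector obtained when $C=[n]$.
\end{defn}

We identify $v$ with the multilinear polynomial $\sum_S\omega_S\prod_{i\in S}x_i$. The marginal contribution of $i$ is then $\partial_iv$, and $v$ is monotone exactly when every $\partial_iv$ is nonnegative on $[0,1]^n$. The tensor $\nabla^dv$ of $d$th derivatives is symmetric and vanishes when two indices coincide. Norms of vectors and tensors are Euclidean, and $n\ge2$ throughout.

Under the distribution $\mu_p$, each player joins the team independently with probability $p$, the \emph{participation rate}. The PAC analysis of \cite{ykp} uses $p=1/2$. For a list of rates $\pp=(p_1,\dots,p_r)$ in $(0,1)$ we put
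\[
\|v\|_\pp^2=\sum_{j=1}^r\Var_{p_j}(v).
\]
Two standard facts will be used.

\begin{fact}\label{fact:var}
For multilinear $v$, we have $\Var_p(v)=\sum_{d\ge1}\frac{(p(1-p))^d}{d!}\|\nabla^dv(p\one)\|^2$.
\end{fact}

\begin{fact}\label{fact:mom}
Let $g$ be a polynomial of degree at most $D$ with values in a Euclidean space, let $0<p<1$, and let $1\le q<\infty$. Then $(\E_p\|g\|^q)^{1/q}\le\kappa\,\E_p\|g\|$, where $\kappa$ depends only on $D,p,q$.
\end{fact}

\section{Monotone Cooperative Game Abstractions}

\subsection{Motivation}

Monotone CGAs need be neither sparse nor of low rank. Split the players into $\sqrt n$ equal groups $G$, and let $v(C)$ be $\sum_G(|C\cap G|-|G|/2)^3$ plus a constant. Under $\mu_{1/2}$, a constant share of the variance is spread evenly over $\Theta(n^2)$ three-way interactions, and no tensor of bounded rank captures it. Still, the game has a short description, namely the group of each player. The following tensors combine group labels of this kind with individual skills.

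\begin{defn}
A \textbf{tree tensor} of order $d$ is a tensor of the form
\[
N(i_1,\dots,i_d)=\prod_{l=1}^du_l(i_l)\prod_{\{l,l'\}\in E}\one\big[g_{ll'}(i_l)=g_{l'l}(i_{l'})\big],
\]
where $E$ is the edge set of a tree on $[d]$, each $u_l$ is in $\R^n$, and each $g_{ll'}$ maps $[n]$ to $[n]$.
\end{defn}

A tree tensor is specified by $dn$ numbers and $2(d-1)n$ labels. Our structure theorem says that these tensors detect every substantial difference between monotone CGAs.

\begin{theorem}[Tree Tests]\label{thm:tree}
For all $k\ge1$, $p\in(0,1)$ and $\eps>0$ there is $\delta>0$, independent of $n$, with the following property. If $u,v\in\Mk$ satisfy $\Var_p(u),\Var_p(v)\le1$ and $\Var_p(u-v)\ge\eps$, then there is a tree tensor $N$ of some order $1\le d\le k$ with $\|N\|\le1$ and
\[
|\ip{\nabla^d(u-v)(p\one)}{N}|\ge\delta .
\]
\end{theorem}

\begin{theorem}[Metric Entropy]\label{thm:cover}
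For all $k$, $\pp$ and $\eps>0$ there is $\kappa$, independent of $n$, such that $\{v\in\Mk:\|v\|_\pp\le1\}$ can be partitioned into at most $\exp(\kappa\,n\log n)$ sets of $\|\cdot\|_\pp$-diameter at most $\eps$.
\end{theorem}

All proofs are in the appendix. The idea is as follows. Suppose that the marginal contribution of player $i$ depends substantially on a polynomial $A_i$ that behaves like a Gaussian variable. A Gaussian is unbounded below, so the contribution can stay nonnegative only if it also contains a term divisible by $A_i^2$. Now view that term from the position of a player $j$ who occurs in the first copy of $A_i$. Unless the players fall into groups that share the same $A_i$, the marginal contribution of $j$ contains a Gaussian-like factor that includes both $i$ and the second copy. This factor has higher degree than $A_i$, and it must be squared in its turn. As the degree cannot exceed $k$, the groups must exist.

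\subsection{Learning a Monotone CGA}

For each rate $p_j$ we observe $m$ independent pairs $(C,y)$ with $C\sim\mu_{p_j}$ and $\E[y\mid C]=v(C)$. Let $V=\sum_j\Var_{p_j}(y)$ be the total variance of the observations. We assume only that $V$ is finite, and the estimator does not need to know it.

\begin{theorem}[Sufficiency for Learning]\label{thm:learn}
For all $k$, $\pp$ and $\eps>0$ there is $\kappa$, independent of $n$, with the following property. If $m\ge\kappa(n\log n+\log(1/\Delta))$, there is an estimator $\hat v\in\Mk$ such that for every game $v$, with probability at least $1-\Delta$,
\[
\|v-\hat v\|_\pp^2\le\inf_{u\in\Mk}\|v-u\|_\pp^2+\eps V .
\]
\end{theorem}

The true game may be of any order and need not be monotone. In the basic case of one rate, $v\in\Mk$ and no noise, the conclusion is $\Var_p(v-\hat v)\le\eps\Var_p(v)$. Variance ignores an additive constant. To predict absolute performance, one can fit that constant as the mean residual on a number of further samples that does not depend on $n$.

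\begin{theorem}[Necessity for Learning]\label{thm:lower}
Fix $k\ge2$. Let teams be drawn from $\mu_{1/2}$ and observed with independent standard Gaussian noise. Suppose that an estimator achieves $\Var_{1/2}(v-\hat v)\le1/20$ with probability at least $1/2$, for every $v\in\Mk$ of variance $1$. Then it uses $\Omega(n\log n)$ samples. If it does so for every CGA of order $k$ and variance $1$, it uses $\Omega(n^k)$ samples.
\end{theorem}

So for monotone games, raising the order beyond two affects only the constant in the sample size. Some dependence on the participation rate is unavoidable. If all observed teams have exactly $k$ members, any nonnegative values for them are consistent with a game in $\Mk$, and nothing can be inferred about the unseen ones.

\section{Approximate Shapley Values}

The Shapley Value within a team depends on subteams of all sizes, most of which are absent from the data. In \cite{ykp}, a CGA of order $k$ is identified from \emph{all} teams of $k$ different sizes. For monotone games, $O(n\log n)$ teams at each of $k$ different rates give an approximate counterpart.

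\begin{theorem}[Rewards in Teams of Every Size]\label{thm:shapley}
Let $\pp$ consist of $k$ distinct rates, let $v\in\Mk$, and suppose $\Var(y\mid C)\le\sigma^2$. For each $\eps>0$ there is $\kappa=\kappa(k,\pp,\eps)$ such that $m\ge\kappa(n\log n+\log(1/\Delta))$ samples per rate yield $\hat v\in\Mk$ with the following property. With probability at least $1-\Delta$, for all sizes $1\le s\le n$ at once,
\[
\E_{|C|=s}\Big[\frac1s\sum_{i\in C}\big(\varphi_i^C(v)-\varphi_i^C(\hat v)\big)^2\Big]\le\eps\,\frac{\|\varphi(v)\|^2+\sigma^2}{n},
\]
where $C$ is uniform among teams of size $s$. On the same event, $\Var_p(v-\hat v)\le\eps(\|\varphi(v)\|^2+\sigma^2)$ for every $p\in[0,1]$.
\end{theorem}

Without noise, the mean squared error in a member's reward is thus an $\eps$ fraction of the mean squared reward in the grand coalition. The estimates come from the usual formula $\varphi_i^C(\hat v)=\sum_{i\in S\subseteq C}\hat\omega_S/|S|$, and they are nonnegative because $\hat v$ is monotone.

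\section{Conclusion}

Counting parameters suggests that each further order of interaction multiplies the required data by $n$. For monotone games at fixed relative accuracy it does not: the sample complexity with noise is $\Theta(n\log n)$ at every order $k\ge2$.

Two questions remain open. Our proof loses an exponential in $1/\eps$ at each level of an induction of depth at most $k$, and we do not know whether a polynomial dependence is possible. We also do not know whether nearly linear sample size can be achieved in polynomial time for general $k$.

\section{Broader Impact}

Our guarantees are averages over teams and members, so they leave room for a large error in the reward of a particular person. They also assume that teams are formed at random. When a manager chooses the teams, estimated rewards can reflect the manager's choices, and these bounds give no assurance of fairness.

\appendix

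\section{Appendix}

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $k$, and on the participation rates where these appear.

\subsection{Tensor Notation}

\textbf{Legs and cuts.} A tensor with \emph{legs} $L$ is an array indexed by $[n]^L$. A tensor with no legs is a scalar. Fixing the indices on some legs gives a \emph{slice}. For $\ell\in L$, the \emph{$\ell$-support} of a tensor is the set of $j$ for which the slice at $\ell=j$ is nonzero. If the legs of $F$ are among those of $H$, then $H\ct F$ is the contraction over the legs of $F$. When $H$ is symmetric it does not matter which of its legs are used, and we set $H\ct F=0$ if it has too few.

For $H$ with legs $L$ and $S\subseteq L$, let $\|H\|_S$ be the largest value of $\ip{H}{F\otimes G}$ over unit tensors $F$ on $S$ and $G$ on $L\setminus S$. This is the operator norm of $H$ viewed as a matrix. We have $\|H\|_S\le\|H\|=\|H\|_L$, and $\|H\otimes G\|_S\le\|H\|_{S\cap L}\|G\|$. We say that $S$ \emph{splits} $P$ if $\emptyset\ne S\cap P\ne P$. Put
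\[
\lambda(H)=\max_{S\text{ splits }L}\|H\|_S\quad\text{if }|L|\ge2,\qquad\lambda(H)=\|H\|_\infty\quad\text{if }|L|=1 .
\]

\textbf{Rooted tensors.} A \emph{rooted tensor with legs $L$} is a tensor $B=\sum_ie_i\otimes B_i$, where each $B_i$ has legs $L$. The additional leg is its \emph{root}. Define
\[
\rho_S(B)=\Big(\sum_i\|B_i\|_S^2\Big)^{1/2}.
\]

\textbf{Blocks.} A \emph{block product separating} two legs $\ell$ and $o$ is a tensor $\sum_cF^c\otimes G^c$ of the following kind. The $F^c$ have a common set of legs containing $\ell$, and have pairwise disjoint $\ell$-supports. The $G^c$ have the remaining legs, which include $o$, and have pairwise disjoint $o$-supports. For a rooted tensor $B$ and $\ell\in L$, let $\beta_\ell(B)$ be the supremum of $\ip BY$ over block products $Y$ with $\|Y\|\le1$ that separate $\ell$ from the root. Exchanging the roles of $\ell$ and the root does not change this number.

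A \emph{block family} on $S\ni\ell$ is a family $(F_i)_{i\in[n]}$ of tensors with legs $S$ and norm at most $1$, any two of which are equal or have disjoint $\ell$-supports. Normalizing the $F^c$ shows that the tensors $Y$ above are those with $Y_i=F_i\otimes G_i$, where $(F_i)$ is a block family and $\sum_i\|G_i\|^2\le1$. Therefore
\begin{equation}\label{eq:beta}
\beta_\ell(B)^2=\sup\Big\{\sum_i\|B_i\ct F_i\|^2:\ \ell\in S\subseteq L,\ (F_i)\text{ a block family on }S\Big\}.
\end{equation}

\textbf{Random slicing.} Let $0<\|F\|\le1$, and let $F[y]$ be the slices obtained by fixing all legs of $F$ outside a given set. Choose $y$ with probability $\|F[y]\|^2/\|F\|^2$ and put $\hat F=F[y]/\|F[y]\|$. If $F=0$, put $\hat F=0$. For every nonnegative function $\Phi$ that is homogeneous of degree two,
\begin{equation}\label{eq:slice}
\sum_y\Phi(F[y])\le\E\,\Phi(\hat F).\qquad\text{In particular,}\quad\|F\ct H\|^2\le\E\ip{\hat F}{H}^2 .
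\end{equation}
If we slice each distinct member of a block family once, leaving the leg $\ell$ free, we obtain a block family.

\textbf{The monotone seminorm.} Let $\mathcal F$ be the set of multilinear polynomials $f$ of degree at most $k$ such that $\|\nabla f(0)\|\le1$ and every $\partial_if$ is nonnegative on $[-1,1]^n$. For a rooted tensor $B$ put
\[
\gamma(B)=\sup_T\sum_i\|T_i\ct B_i\|=\sup_T\ \sup_{\|R_i\|\le1}\Big\langle T,\sum_ie_i\otimes B_i\otimes R_i\Big\rangle,
\]
where $T$ ranges over the tensors $\nabla^df(0)$ with $f\in\mathcal F$ and $d>|L|$.

If $w$ is multilinear, of degree at most $k$, and nonnegative on $[-1,1]^n$, then its $L^1$ norm on uniform signs is $w(0)$. Facts~\ref{fact:var} and~\ref{fact:mom} give
\begin{equation}\label{eq:pos}
\|\nabla^dw(0)\|\lesssim w(0)\qquad\text{for all }d.
\end{equation}
Taking $w=\partial_if$ shows that $\gamma$ is a seminorm with $\gamma(B)\lesssim\|B\|$. It vanishes if $|L|\ge k$. Finally,
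\begin{equation}\label{eq:factor}
\gamma\Big(\sum_ie_i\otimes B_i\otimes G_i\Big)\le\gamma(B)\qquad\text{if all }\|G_i\|\le1 .
\end{equation}

\subsection{Nonnegativity Forces a Second Copy}

\begin{lemma}\label{lem:double}
Let $w$ be multilinear, of degree at most $k$, and nonnegative on $[-1,1]^n$. Put $W^d=\nabla^dw(0)$. Let $A$ have $a$ legs, where $1\le a\le k$, and let $\|A\|\le1$. For every $t\ge1$,
\[
\sum_d\|W^d\ct A\|\lesssim\frac{w(0)}t+t^{k+1}\Big(\lambda(A)\,w(0)+\sum_d\|W^d\ct(A\otimes A)\|\Big).
\]
\end{lemma}

\begin{proof}
We first bound the single term $|\ip{W^a}{A}|$. Changing the sign of $A$, we may assume $\ip{W^a}{A}\le0$. Write $\lambda=\lambda(A)$. Let $x^1,\dots,x^{a-1}$ be independent uniform sign vectors, and define random vectors in $\R^n$ by
\[
X=\frac{x^1+\dots+x^{a-1}}{2k},\qquad Z=A(x^1,\dots,x^{a-1},\,\cdot\,).
\]
If $a=1$, then $X=0$ and $Z=A$. We estimate $\E\,w(X+tZ)$ in two ways.

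\emph{Lower bound.} The number $\E Z_i^2$ is the squared norm of a slice of $A$. So $\E Z_i^2\le\lambda^2$ and $\sum_i\E Z_i^2\le1$. Since $\|X\|_\infty\le1/2$, Fact~\ref{fact:mom} gives
\[
\Pr\big[X+tZ\notin[-1,1]^n\big]\le16t^4\sum_i\E Z_i^4\lesssim t^4\lambda^2 .
\]
The coordinates of $X$ are independent, centered and bounded, so \eqref{eq:pos} gives $\E\|\nabla^jw(X)\|^2\lesssim w(0)^2$. Taylor's formula gives $|w(X+tZ)|\le\sum_{j\le k}t^j\|\nabla^jw(X)\|\|Z\|^j$. By Cauchy--Schwarz and Fact~\ref{fact:mom}, $\E\,w(X+tZ)^2\lesssim t^{2k}w(0)^2$. As $w\ge0$ on the cube, Cauchy--Schwarz now yields
\begin{equation}\label{eq:low}
\E\,w(X+tZ)\ge-O\big(t^{k+2}\lambda w(0)\big).
\end{equation}

\emph{Expansion.} We have
\[
\E\,w(X+tZ)=\sum_{e+j\le k}\frac{t^j}{e!\,j!}\,\E\ip{W^{e+j}}{X^{\otimes e}\otimes Z^{\otimes j}}.
\]
Substitute the definitions of $X$ and $Z$, and apply the moment--cumulant formula to each $x^l$. For a uniform sign vector $x$ it reads
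\[
\E[x_{i_1}\cdots x_{i_m}]=\sum_{\Pi}\prod_{Q\in\Pi}\mathrm{cum}_{|Q|}\,\one[\text{the indices in }Q\text{ are equal}],
\]
where $\Pi$ ranges over partitions of $[m]$, $\mathrm{cum}_1=0$ and $\mathrm{cum}_2=1$. We obtain $O(1)$ terms. Each is a constant times $t^j$ times a sum of products of one entry of $W^{e+j}$ and $j$ entries of $A$, where legs in the same part $Q$ carry the same index. Every part has at least two legs. It has at most one leg from each copy of $A$, and these legs are in the same position. It has at most one leg of $W^{e+j}$, since otherwise the term is zero. The last leg of each copy of $A$ is shared with $W^{e+j}$ only.

If no part meets two copies of $A$, then each part pairs a leg of $A$ with a leg of $W^{e+j}$. The sum is then $\ip{W^{ja}}{A^{\otimes j}}$, and its coefficient is positive. For $j=0$ this gives exactly $w(0)$. For $j=1$ at least one such term occurs.

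Otherwise, two copies of $A$ share indices on a nonempty proper subset of their legs. Let $\xi$ collect the shared indices that occur in no other tensor, and let $\zeta$ collect the other shared indices. Let $A_\zeta$ be the slice at $\zeta$, viewed as a matrix with rows indexed by $\xi$. It has operator norm at most $\lambda$. Summing over $\xi$ merges the two copies into the tensor $(A_\zeta^\top A_\zeta)_\zeta$, whose squared norm is at most $\sum_\zeta\lambda^2\|A_\zeta\|^2\le\lambda^2$. Every remaining index occurs in at least two tensors. Such a sum is at most the product of the norms of the tensors in absolute value, as one sees by applying Cauchy--Schwarz to one index at a time. So the term is $O(t^j\lambda w(0))$.

For $j\ge2$ we have $|\ip{W^{ja}}{A^{\otimes j}}|\le\|W^{ja}\ct(A\otimes A)\|$. Hence, for some $c=c(a,k)>0$,
\[
\E\,w(X+tZ)\le w(0)-ct\,|\ip{W^a}{A}|+O(t^k)\Big(\lambda w(0)+\sum_d\|W^d\ct(A\otimes A)\|\Big).
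\]
Together with \eqref{eq:low}, this gives the required bound for $|\ip{W^a}{A}|$.

\emph{The other terms.} Apply that bound to $w_z(y)=w((z+y)/2)$ and average over a uniform sign vector $z$. We have $\E\,w_z(0)=w(0)$. For any tensor $H$,
\[
\nabla^dw_z(0)\ct H=\sum_e\frac{2^{-d-e}}{e!}\,(W^{d+e}\ct H)\ct z^{\otimes e}
\]
whenever $d$ is at least the order of $H$. By orthogonality of multilinear monomials, the $L^2$ norm of this polynomial in $z$ is comparable to $\sum_e\|W^{d+e}\ct H\|$. By Fact~\ref{fact:mom}, so is its $L^1$ norm. Use this with $H=A$ and $d=a$ on the left, and with $H=A\otimes A$ on the right.
\end{proof}

\subsection{Ordering the Two Copies}

We will move the root to a leg of one of the two copies in Lemma~\ref{lem:double}. For this to be useful, the index at the new root must not determine the other copy. We arrange this by giving the root to the copy whose index carries less information about the old root. This subsection makes that choice precise.

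Fix a rooted tensor $B$ with legs $L$ and a leg $\ell\in L$, such that $\|B\|\le1$ and $\beta_\ell(B)\le\delta$, where $0<\delta\le1$. For $H$ with legs $L$, let $H[j]$ be its slice at $\ell=j$. Put
\[
c_i=\|B_i\|,\qquad A_i=B_i/c_i,\qquad\pi_{ij}=\|B_i[j]\|^2,\qquad q_j=\sum_i\pi_{ij}.
\]
Indices with $c_i=0$ are omitted. Slices with $q_j=0$ contribute to none of the inner products below, and we delete them from all tensors. The \emph{level} of a nonzero slice is
\[
h_H(j)=\log\big(\|H[j]\|^2/q_j\big).
\]
We abbreviate $h_i=h_{A_i}$, so that $\pi_{ij}=c_i^2q_je^{h_i(j)}$. Sums over $(i,j)$ are restricted to $\pi_{ij}>0$.

Fix an integer $K\ge1$ and let $\psi(x)=\min\{1,\max\{0,\frac12+\frac x{2K}\}\}$. Note that $\psi(x)+\psi(-x)=1$. For $\tau\in\R$, let $H^\tau$ be the tensor with slices
\[
H^\tau[j]=\psi(h_H(j)-\tau)\,H[j].
\]
Multiplying the slices on one leg by numbers in $[0,1]$ increases none of the norms $\|\cdot\|_S$. So $\lambda(H^\tau)$ and $\lambda(H-H^\tau)$ are at most $\lambda(H)$. The cutoff can also be moved across an inner product. If $\|H\|,\|A\|\le1$, and $x_j=\|H[j]\|$, $y_j=\|A[j]\|$, then
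\begin{equation}\label{eq:move}
|\ip{H}{A^\tau}-\ip{H^\tau}{A}|\le\frac1K\sum_{j:\,x_jy_j>0}x_jy_j\Big|\log\frac{x_j}{y_j}\Big|\le\frac1K\sum_j\frac{x_j^2+y_j^2}2\le\frac1K .
\end{equation}

\begin{lemma}\label{lem:max}
For every block family $(F_i)$ on $L$,
\[
\sum_ic_i^2\,\sup_\tau\ip{F_i}{A_i-A_i^\tau}^2\lesssim K^{-2}+\delta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:move} we may replace the inner product by $\ip{F_i-F_i^\tau}{A_i}$. The multipliers that define $F^\tau$ are nonnegative and monotone in $\tau$, so
\[
\|F^\tau-F^{\tau'}\|^2\le\big|\|F^\tau\|^2-\|F^{\tau'}\|^2\big|.
\]
For each distinct member $F$ of the family we can therefore choose $\lceil1/\delta\rceil$ points of the curve $\tau\mapsto F-F^\tau$ that approximate the whole curve to within $\sqrt\delta$. For each $m$, the $m$th points of all members form a block family. By \eqref{eq:beta}, these families contribute at most $\lceil1/\delta\rceil\delta^2\le2\delta$ in total.
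\end{proof}

\begin{lemma}\label{lem:det}
Let $M=(2K+1)e^K$. For arbitrary tensors $H_1,\dots,H_n$ with legs $L$ and norm at most $1$,
\[
\sum_{i,j}\pi_{ij}\,\ip{H_j}{A_i^{h_i(j)}}^2\lesssim K^{-2}+M^2\sqrt\delta .
\]
\end{lemma}

\begin{proof}
The left side is at most $1$, so we may assume $\delta M\le1$. For an integer $m$, let $G_{jm}$ be the restriction of $H_j$ to the slices whose level lies in $[m,m+1)$. By \eqref{eq:move} and the Lipschitz bound on $\psi$,
\[
\ip{H_j}{A_i^{h_i(j)}}=\sum_m\psi(m-h_i(j))\,\ip{G_{jm}}{A_i}+O(1/K).
\]
The terms with $m<h_i(j)-K$ vanish. We treat the others in two groups.

\emph{Levels $m>h_i(j)+K$.} Here $\psi=1$. These $G_{jm}$ add up to a tensor of norm at most $1$, whose nonzero slices $j'$ satisfy $e^{h_i(j)}\le e^{-K}\|H_j[j']\|^2/q_{j'}$. Its squared inner product with $A_i$ is at most the sum of $\|A_i[j']\|^2$ over those $j'$. The contribution of this group is therefore at most
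\[
\sum_{i,j,j'}c_i^2q_j\,e^{-K}\frac{\|H_j[j']\|^2}{q_{j'}}\,\|A_i[j']\|^2=e^{-K}\sum_jq_j\|H_j\|^2\le e^{-K}\lesssim K^{-2}.
\]

\emph{Levels $|m-h_i(j)|\le K$.} Give the pair $\alpha=(j,m)$ the weight $\nu_\alpha=q_je^m$. Let $\mathcal C_i$ be the finite set of pairs with $|m-h_i(j)|\le K$. For these pairs $\pi_{ij}\le e^Kc_i^2\nu_\alpha$. By Cauchy--Schwarz over $m$, this group contributes at most $M\Xi$, where
\[
\Xi=\sum_i\sum_{\alpha\in\mathcal C_i}\nu_\alpha\ip{G_\alpha}{B_i}^2 .
\]
It remains to prove $\Xi\lesssim M\sqrt\delta$. Let $J_\alpha$ be the $\ell$-support of $G_\alpha$. The definition of levels gives
\[
\sum_{\alpha\in\mathcal C_i}\nu_\alpha\le M\sum_jq_je^{h_i(j)}=M,\qquad
\sum_\alpha\nu_\alpha\sum_{j'\in J_\alpha}q_{j'}\le\sum_{j,m}q_j\|G_{jm}\|^2\le1 .
\]
Call $j'$ \emph{crowded} if $\sum_{\alpha:\,j'\in J_\alpha}\nu_\alpha>\delta^{-1/2}$. By the second inequality, the crowded indices have total $q$-weight at most $\sqrt\delta$. Delete the crowded slices from $G_\alpha$ to obtain $G'_\alpha$, and define $\Xi'$ accordingly. By the first inequality, $\Xi\le2\Xi'+2M\sqrt\delta$.

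We now build a random block family. Select each $\alpha\in\bigcup_i\mathcal C_i$ independently with probability $1-e^{-\delta\nu_\alpha}$. For a selected $\alpha$, obtain $G''_\alpha$ from $G'_\alpha$ by deleting the slices that lie in $J_{\alpha'}$ for some other selected $\alpha'$. These tensors have disjoint $\ell$-supports. Let $\mathcal E_{i\alpha}$ be the event that $\alpha$ is the only selected element of $\mathcal C_i$. Put $F_i=G''_\alpha$ on this event, and $F_i=0$ if no such $\alpha$ exists.

Since $\delta M\le1$, we have $\delta\nu_\alpha/e\le\Pr[\mathcal E_{i\alpha}]\le\delta\nu_\alpha$ for $\alpha\in\mathcal C_i$. Given $\mathcal E_{i\alpha}$, each uncrowded slice is deleted with probability at most $\delta\cdot\delta^{-1/2}$. Hence $\E[\|G'_\alpha-G''_\alpha\|^2\mid\mathcal E_{i\alpha}]\le\sqrt\delta$, and
\[
\ip{G'_\alpha}{B_i}^2\le2\,\E\big[\ip{F_i}{B_i}^2\mid\mathcal E_{i\alpha}\big]+2\sqrt\delta\,c_i^2 .
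\]
Multiply by $\Pr[\mathcal E_{i\alpha}]$, sum over $i$ and $\alpha\in\mathcal C_i$, and use \eqref{eq:beta}. This gives $\delta\Xi'/e\le2\delta^2+2M\delta^{3/2}$, so $\Xi'\lesssim M\sqrt\delta$.
\end{proof}

\subsection{Monotonicity Forces Blocks}

The next proposition is the central step. We will use only the case $P=\{\ell\}$, in which no set splits $P$ and the statement is that $\gamma$ is small whenever $\beta_\ell$ is small. Larger sets $P$ are needed for the induction.

\begin{prop}\label{prop:block}
For every $\eps>0$ there is $\delta=\delta(k,\eps)>0$ with the following property. Let $B$ be a rooted tensor with legs $L$ and $\|B\|\le1$, and let $\ell\in P\subseteq L$. Suppose that
\[
\beta_\ell(B)\le\delta,\qquad\text{and}\qquad\rho_S(B)\le\delta\ \text{ for every $S\subseteq L$ that splits $P$}.
\]
Then $\gamma(B)\le\eps$.
\end{prop}

\begin{proof}
We write $o(1)$ for a quantity bounded by a function of $k$ and $\delta$ alone that tends to $0$ with $\delta$. We may assume $|L|<k$, since otherwise $\gamma(B)=0$. We use downward induction on $a=|P|$, the case $a\ge k$ being trivial. Assume the proposition for all larger values of $a$.

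\medskip\noindent\emph{Step 1: the case $P=L$.} We use the notation of the previous subsection. Let $K\to\infty$ so slowly as $\delta\to0$ that the bounds of Lemmas~\ref{lem:max} and~\ref{lem:det} are $o(1)$. We also have
\begin{equation}\label{eq:lam}
\sum_ic_i^2\lambda(A_i)^2\lesssim\delta^2 .
\end{equation}
For $a\ge2$ this follows from the hypothesis on $\rho_S$. For $a=1$ it follows from \eqref{eq:beta}, because any family of coordinate vectors is a block family.

Fix $f\in\mathcal F$ and put $T^d=\nabla^df(0)$. Apply Lemma~\ref{lem:double} to $w=\partial_if$ and $A_i$, multiply by $c_i$, and sum over $i$. By $\|\nabla f(0)\|\le1$ and \eqref{eq:lam},
\[
\sum_d\sum_i\|T^d_i\ct B_i\|\lesssim\frac1t+t^{k+1}\Big(\delta+\sum_d\sum_ic_i\|T^d_i\ct(A_i\otimes A_i)\|\Big).
\]
We may let $t\to\infty$ slowly. So it suffices to prove, for each $T=T^d$ with $2a+1\le d\le k$, that
\begin{equation}\label{eq:goal}
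\sum_ic_i\|T_i\ct(A_i\otimes A_i)\|=o(1).
\end{equation}

Let $L'$ and $L''$ be the legs of the two copies of $A_i$, and let $\ell'\in L'$ and $\ell''\in L''$ correspond to $\ell$. Obtain $D_i$ from $A_i\otimes A_i$ by multiplying the slice at $(\ell',\ell'')=(j',j'')$ by $\psi(h_i(j'')-h_i(j'))$. Its slices are
\begin{equation}\label{eq:D}
A_i[j]\otimes A_i^{h_i(j)}\ \text{ at }\ell'=j,\qquad\qquad\big(A_i-A_i^{h_i(j)}\big)\otimes A_i[j]\ \text{ at }\ell''=j .
\end{equation}
The sum of $D_i$ and its image under exchanging the two copies is $A_i\otimes A_i$. As $T$ is symmetric, the left side of \eqref{eq:goal} equals $2\ip TX$, where
\[
X=\sum_ic_i\,e_i\otimes D_i\otimes R_i
\]
for suitable unit tensors $R_i$. Note that $\|X\|\le1$. Call the leg that carries $i$ the old root, and denote it by $o$.

Now \emph{root $X$ at $\ell'$}. By the symmetry of $T$, we have $\ip TX\le\gamma(X)$. We check the hypotheses of the proposition for $X$, with $o(1)$ in place of $\delta$, with $o$ in place of $\ell$, and with
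\[
P'=\{o\}\cup L''
\]
in place of $P$. Since $|P'|=a+1$, the induction hypothesis then gives \eqref{eq:goal}.

\emph{Cuts.} Let $S$ split $P'$. We can write $\rho_S(X)=\ip XY$, where the slice of $Y$ at $\ell'=j$ is $H_j\otimes G_j$, each $H_j$ is a unit tensor on $S$, and $\sum_j\|G_j\|^2\le1$. Let $X_{ij}$ and $Y_{ij}$ be the slices at $(o,\ell')=(i,j)$. By \eqref{eq:D},
\[
X_{ij}=B_i[j]\otimes A_i^{h_i(j)}\otimes R_i .
\]
If $S$ splits $L''$, then $|\ip{X_{ij}}{Y_{ij}}|\le\sqrt{\pi_{ij}}\,\lambda(A_i)\|Y_{ij}\|$, because $Y_{ij}$ is a product across $S$. By Cauchy--Schwarz and \eqref{eq:lam}, $\rho_S(X)=o(1)$.

Otherwise, after replacing $S$ by its complement if necessary, $L''\subseteq S$ and $o\notin S$. Then $Y_{ij}$ is $H_j$ times a slice of $G_j$, so
\[
|\ip{X_{ij}}{Y_{ij}}|\le\sqrt{\pi_{ij}}\,\big\|H_j\ct A_i^{h_i(j)}\big\|\,\|Y_{ij}\|.
\]
Cauchy--Schwarz, random slicing \eqref{eq:slice} and Lemma~\ref{lem:det} give
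\[
\rho_S(X)^2\le\E\sum_{i,j}\pi_{ij}\ip{\hat H_j}{A_i^{h_i(j)}}^2=o(1).
\]

\emph{Blocks.} Let $Y$ be a block product of norm at most $1$ that separates $o$ and $\ell'$. Its slices at $o=i$ have the form $Y_i=F_i\otimes G_i$. Here $(F_i)$ is a block family, with respect to $\ell'$, on some set $S\ni\ell'$, and $\sum_i\|G_i\|^2\le1$. Let $y$ range over the indices on all legs outside $L'\cup\{o\}$. By \eqref{eq:D}, the slice of $X$ at $(i,y)$ has the form
\[
x_{iy}\big(A_i-A_i^{\tau(i,y)}\big),\qquad\text{with scalars satisfying }\sum_yx_{iy}^2=c_i^2 .
\]
If $S$ splits $L'$, each slice $Y_i[y]$ is a product across $S$. Then
\[
|\ip XY|\le\sum_{i,y}|x_{iy}|\,\lambda(A_i)\,\|Y_i[y]\|=o(1)
\]
by Cauchy--Schwarz and \eqref{eq:lam}. Otherwise $L'\subseteq S$. Write $y=(y_1,y_2)$, where $y_1$ is the part in $S$, so that $Y_i[y]=G_i(y_2)F_i[y_1]$. Cauchy--Schwarz, first in $y$ and then in $i$, gives
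\[
\ip XY^2\le\sum_ic_i^2\sum_{y_1}\sup_\tau\ip{F_i[y_1]}{A_i-A_i^\tau}^2 .
\]
This is $o(1)$ by random slicing and Lemma~\ref{lem:max}. Both hypotheses hold, and Step 1 is complete.

\medskip\noindent\emph{Step 2: general $L\supseteq P$.} We process the sets $S$ with $P\subseteq S\subseteq L$ in order of nondecreasing size. Call a set \emph{controlled} if it splits $P$ or has already been processed. We maintain a rooted tensor $B'$, initially equal to $B$, such that
\[
\|B'\|\le1,\quad\gamma(B-B')=o(1),\quad\beta_\ell(B')=o(1),\quad\rho_{S'}(B')=o(1)\ \text{ for all controlled }S'.
\]
There are $O(1)$ sets to process, and the last is $L$. At the end $\|B'\|=\rho_L(B')=o(1)$, which gives $\gamma(B)=o(1)$.

To process $S$, take singular value decompositions $B'_i=\sum_mE^m_i\otimes G^m_i$ across $S$. Here the $G_i^m$ are orthonormal, $E_i^m=B_i'\ct G_i^m$ has legs $S$, and $\|E_i^m\|$ is nonincreasing in $m$. Each $E^m$ is a rooted tensor of norm at most $1$, and $\beta_\ell(E^m)\le\beta_\ell(B')$ by \eqref{eq:beta}.

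If $\ell\in S'\subsetneq S$, then $S'$ either splits $P$ or contains $P$, and in both cases it is controlled. So $\rho_{S'}(E^m)\le\rho_{S'}(B')=o(1)$. By taking complements in $S$, we get $\rho_{S'}(E^m)=o(1)$ for every $S'$ that splits $S$. Step 1 if $S=P$, and the induction hypothesis otherwise, now give $\gamma(E^m)=o(1)$.

Let $U^m=\sum_ie_i\otimes E^m_i\otimes G^m_i$. The following three bounds hold uniformly in $m$.
\begin{enumerate}
\item $\gamma(U^m)=o(1)$, by \eqref{eq:factor}.
\item If $S'$ splits $S$, then $\rho_{S'}(U^m)\le\rho_{S'\cap S}(E^m)=o(1)$. Every controlled set splits $S$, because it meets $P$ and does not contain $S$.
\item $\beta_\ell(U^m)=o(1)$. To see this, take a block family $(F_i)$ on $S'\ni\ell$. If $S'$ splits $S$, use the previous item. Otherwise $S\subseteq S'$, and $\sum_i\|U_i^m\ct F_i\|^2\le\sum_i\|F_i\ct E_i^m\|^2\le\beta_\ell(E^m)^2$ by random slicing.
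\end{enumerate}
Replace $B'$ by $B'-\sum_{m\le m_0}U^m$, where $m_0\to\infty$ so slowly that $m_0$ times each of these bounds is still $o(1)$. This preserves all the conditions. The new tensor has $\rho_S\le m_0^{-1/2}=o(1)$, so $S$ is now controlled as well.
\end{proof}

\subsection{Structure Theorem Proofs}

\begin{prop}\label{prop:dec}
For every $\eps>0$ there is $\Lambda=\Lambda(k,\eps)$ such that every rooted tensor $B$ with $\|B\|\le1$ can be written as
\[
B=\sum_m\theta_mN_m+B',\qquad\sum_m|\theta_m|\le\Lambda,\qquad\gamma(B')\le\eps,
\]
where the sum is finite and the $N_m$ are tree tensors of norm at most $1$.
\end{prop}

\begin{proof}
We may assume $|L|<k$, and we use induction on $|L|$. If $L=\emptyset$, then $B$ is a vector, which is a tree tensor. Otherwise fix $\ell\in L$, and let $\delta$ be given by Proposition~\ref{prop:block} for accuracy $\eps/2$.

Starting from $B$, subtract the orthogonal projection onto a unit block product separating $\ell$ from the root, for as long as one exists with inner product greater than $\delta$. Each step lowers the squared norm by at least $\delta^2$. So $B$ is a sum of at most $\delta^{-2}$ block products of norm at most $1$, and a remainder of norm at most $1$ with $\beta_\ell\le\delta$. By Proposition~\ref{prop:block} with $P=\{\ell\}$, the remainder has $\gamma\le\eps/2$. It is therefore enough to prove the statement, for every accuracy, when $B=\sum_cF^c\otimes G^c$ is a block product.

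Normalize so that $\|F^c\|=1$. Let $S$ be the legs of the $F^c$, let $J_c$ be the $\ell$-support of $F^c$, and let $I_c$ be the root support of $G^c$. The rooted tensor $G=\sum_cG^c$ has norm at most $1$ and fewer legs than $B$. Consider the linear map that sends a rooted tensor $H$ with legs $L\setminus S$ to $\sum_cF^c\otimes H|_{I_c}$, where $H|_{I_c}$ is the restriction of the root to $I_c$. It sends $G$ to $B$. It does not increase the norm, and by \eqref{eq:factor} it does not increase $\gamma$. Applying the induction hypothesis to $G$, we are reduced to
\[
B=\sum_cF^c\otimes N|_{I_c},
\]
where $N$ is a tree tensor of norm at most $1$.

Let $z_c=\|N|_{I_c}\|$, and discard the $c$ with $z_c=0$. Regard tensors $H$ on $S$ as rooted at $\ell$, and define a second linear map by
\[
\Psi(H)=\sum_cH|_{J_c}\otimes\frac{N|_{I_c}}{z_c}.
\]
Then $B=\Psi(\sum_cz_cF^c)$. The tensor $\sum_cz_cF^c$ has norm at most $1$, and its set of legs $S\setminus\{\ell\}$ is smaller than $L$. The induction hypothesis finishes the proof, in view of three properties of $\Psi$.

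First, $\|\Psi(H)\|\le\|H\|$. Second, $\Psi$ maps tree tensors to tree tensors. Indeed, we join the two trees by an edge between $\ell$ and the root, use $c$ as the label on that edge, and absorb the factors $1/z_c$ and the indicators of $\bigcup_cI_c$ and $\bigcup_cJ_c$ into the vectors at its ends. Third, $\gamma(\Psi(H))\le\gamma(H)$. Indeed, if $\|R_i\|\le1$, the slice of $\sum_ie_i\otimes\Psi(H)_i\otimes R_i$ at $\ell=j$ has the form $H_j\otimes R'_j$ with $\|R'_j\|\le1$, and the tensors $T$ that define $\gamma$ are symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $\tau=\min(p,1-p)$. The polynomial $f(y)=v(p\one+\tau y)$ has nonnegative partial derivatives on $[-1,1]^n$. By Fact~\ref{fact:var}, $\|\nabla f(0)\|^2\le p(1-p)\|\nabla v(p\one)\|^2\le1$. So $f\in\mathcal F$, and the same holds for the polynomial $g$ obtained from $u$.

By Fact~\ref{fact:var} there is $1\le d\le k$ for which
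\[
U=\nabla^dg(0)-\nabla^df(0)=\tau^d\,\nabla^d(u-v)(p\one)
\]
has norm at least some $\eta=\eta(k,p,\eps)>0$. Apply Proposition~\ref{prop:dec} to $B=U/\|U\|$, rooted at any leg, with accuracy $\eta/4$. Since $|\ip U{B'}|\le2\gamma(B')$,
\[
\eta\le\ip UB\le\Lambda\max_m|\ip U{N_m}|+\eta/2 .
\]
We may take $\delta=\eta/(2\Lambda)$.
\end{proof}

\begin{lemma}\label{lem:net}
For $d\le k$ and $0<\eta<1$, the tree tensors of order $d$ and norm at most $1$ have an $\eta$-net of size $\exp(O(n\log(n/\eta)))$.
\end{lemma}

\begin{proof}
There are $\exp(O(n\log n))$ choices for the tree, the labels, and the signs in $\{-,0,+\}$ of the numbers $u_l(i)$. Fix one choice. The logarithm of the modulus of each nonzero entry is a linear function of the at most $dn$ variables $\log|u_l(i)|$. Compare each modulus with each multiple of $\eta n^{-d/2}$ in $(0,1]$. This gives $h\le n^{3d/2}/\eta$ affine inequalities, which have at most $(h+1)^{dn}$ patterns of truth values. Two tensors with the same pattern differ by at most $\eta n^{-d/2}$ in each entry, and hence by at most $\eta$ in norm.
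\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\delta$ be the least of the constants in Theorem~\ref{thm:tree} for the rates $p_1,\dots,p_r$ and accuracy $\eps^2/r$. Let $\|H\|_{\rm tree}$ be the supremum of $|\ip HN|$ over tree tensors $N$ of norm at most $1$.

Take $v\in\Mk$ with $\|v\|_\pp\le1$. Each tensor $T=\nabla^dv(p_j\one)$ with $1\le d\le k$ has norm $O(1)$. By greedily subtracting projections, we approximate $T$ to within $\delta/4$ in $\|\cdot\|_{\rm tree}$ by a combination of $O(\delta^{-2})$ unit tree tensors with coefficients $O(1)$. Round the coefficients to a grid and the tree tensors to the net of Lemma~\ref{lem:net}, both at a resolution that is a small multiple of $\delta^3$. This gives $\tilde T$ with $\|T-\tilde T\|_{\rm tree}<\delta/2$.

The list of these $kr$ approximants takes at most $\exp(\kappa n\log n)$ values, with $\kappa$ independent of $n$. If $u$ and $v$ have the same list, then $\|\nabla^d(u-v)(p_j\one)\|_{\rm tree}<\delta$ for all $d$ and $j$. Theorem~\ref{thm:tree} gives $\Var_{p_j}(u-v)<\eps^2/r$ for each $j$, so $\|u-v\|_\pp\le\eps$.
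\end{proof}

\subsection{Learning Theorem Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $0<\eta<1$. By Theorem~\ref{thm:cover}, the set $\{u\in\Mk:\|u\|_\pp=1\}$ contains an $\eta$-net $\mathcal U$ with $\log|\mathcal U|\le\kappa'n\log n$. For a game $u$ put
\[
\theta_u=\sum_j\Cov_{p_j}(v,u)=\sum_j\Cov_{p_j}(y,u(C)).
\]

We first estimate $\theta_u$ for all $u\in\mathcal U$. For a given rate, let $\bar u$ be $u-\E u$ clipped to $[-R,R]$. By Fact~\ref{fact:mom}, clipping changes this function by $O(1/R)$ in $L^2$. So it changes the covariance with $y$ by $O(\sqrt V/R)$. For two independent observations, the statistic $\frac12(y-y')(\bar u(C)-\bar u(C'))$ has mean $\Cov(y,\bar u(C))$ and second moment at most $2R^2V$.

Take $R$ to be a large multiple of $1/\eta$. Average this statistic over groups of $O(R^2/\eta^2)$ pairs, and take the median of $O(\log(r|\mathcal U|/\Delta))$ group averages. By the inequalities of Chebyshev and Hoeffding and a union bound, with probability at least $1-\Delta$ we obtain estimates with
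\[
|\hat\theta_u-\theta_u|\le\eta\sqrt V\qquad\text{for all }u\in\mathcal U .
\]

Let $\hat u\in\mathcal U$ maximize $\hat\theta_u$. Put $\hat\theta=\max(\hat\theta_{\hat u},0)$ and $\hat v=\hat\theta\hat u\in\Mk$. Let $\theta^*$ be the supremum of $\max(\theta_u,0)$ over unit $u\in\Mk$. Then $\theta^*\le\|v\|_\pp\le\sqrt V$ and $|\hat\theta-\theta^*|\le2\eta\sqrt V$. Since $\Mk$ is a cone, $\inf_{u\in\Mk}\|v-u\|_\pp^2=\|v\|_\pp^2-(\theta^*)^2$. Finally,
\[
\|v-\hat v\|_\pp^2=\|v\|_\pp^2-2\hat\theta\,\theta_{\hat u}+\hat\theta^2\le\|v\|_\pp^2-\hat\theta^2+2\eta\sqrt V\,\hat\theta\le\|v\|_\pp^2-(\theta^*)^2+O(\eta V).
\]
Take $\eta$ to be a small multiple of $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $n$ is large and, by ignoring one player, that it is even. For a perfect matching $E$ of the players, let
\[
v_E=\sqrt{32/(3n)}\sum_{\{i,j\}\in E}x_ix_j .
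\]
These games lie in $\Mk$ and have variance $1$. In the variables $z_i=2x_i-1$ they all have the same constant and linear parts, so
\[
\E(v_E-v_{E'})^2=\Var(v_E-v_{E'})=\frac{2\,|E\triangle E'|}{3n}\le\frac23 .
\]
There are $(n-1)!!$ matchings. At most $2^{n/2}(n-2\lceil n/4\rceil-1)!!$ of them share $n/4$ or more edges with a given one. A greedy choice therefore gives at least $(n/8)^{n/4}$ matchings with $\Var(v_E-v_{E'})\ge1/3$ for each pair.

An estimate with error variance at most $1/20$ identifies a member of this family. The Kullback--Leibler divergence between the laws of one observation is $\frac12\E(v_E-v_{E'})^2\le\frac13$. Fano's inequality gives $m/3+\log2\ge\frac n8\log(n/8)$.

For the second claim, consider the linear combinations of the monomials $\prod_{i\in S}z_i$ with $|S|=k$ that vanish on the empty team. They form a space of CGAs of mean zero and of dimension $\binom nk-1$. Its unit sphere contains $\exp(\Omega(n^k))$ points at mutual distance at least $1/2$. The divergences are at most $2$, and Fano's inequality gives $m=\Omega(n^k)$.
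\end{proof}

\subsection{Shapley Bound Theorem Proof}

\begin{proof}[Proof of Theorem~\ref{thm:shapley}]
We first bound $V$. The function $g_i(p)=\E_p\partial_iv$ is a nonnegative polynomial on $[0,1]$ of degree less than $k$, and its integral is $\varphi_i(v)$ \cite{owen}. By equivalence of norms on polynomials of degree less than $k$, we have $g_i(p)\lesssim\varphi_i(v)$. Next, Fact~\ref{fact:var} applied to each $\partial_iu$ shows that every multilinear $u$ satisfies
\begin{equation}\label{eq:grad}
\sum_i\E_p(\partial_iu)^2=\sum_{d\ge1}\frac{(p(1-p))^{d-1}}{(d-1)!}\|\nabla^du(p\one)\|^2\ \ge\ \Var_p(u).
\end{equation}
As $\partial_iv\ge0$, Fact~\ref{fact:mom} gives $\E_{p_j}(\partial_iv)^2\lesssim g_i(p_j)^2$. Hence $V\lesssim\|\varphi(v)\|^2+\sigma^2$.

Let $\hat v$ be the estimator of Theorem~\ref{thm:learn} for accuracy $\eps'$, and put $u=v-\hat v$. With probability at least $1-\Delta$,
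\[
\|u\|_\pp^2\lesssim\eps'(\|\varphi(v)\|^2+\sigma^2).
\]
For $d\ge1$, the tensor $\nabla^du(p\one)$ is a polynomial in $p$ of degree less than $k$. By Fact~\ref{fact:var}, its norm is $O(\|u\|_\pp)$ at the $k$ observed rates. By Lagrange interpolation the same holds on all of $[0,1]$. So the left side of \eqref{eq:grad} is $O(\|u\|_\pp^2)$, uniformly in $p\in[0,1]$. This proves the claim about variances.

For $0\le j\le n-1$, let $Q(j)=\sum_i\E(\partial_iu(S))^2$, where in the $i$th term $S$ is a uniform $j$-subset of $[n]\setminus\{i\}$. The expectation of each monomial is a polynomial in $j$, so $Q$ agrees with a polynomial of degree at most $2k-2$. If $p$ is uniform on $[0,1]$, the size of a $\mu_p$-random subset of $[n]\setminus\{i\}$ is uniform. Therefore
\[
\bar Q:=\frac1n\sum_{j=0}^{n-1}Q(j)=\int_0^1\sum_i\E_p(\partial_iu)^2\,dp\lesssim\|u\|_\pp^2 .
\]
We claim that $\max_jQ(j)\lesssim\bar Q$. This is trivial for $n<4k$. Otherwise, at least half of the integers $j$ have $0\le Q(j)\le2\bar Q$. Among them are $2k-1$ points at mutual distance at least $n/(8k)$, and Lagrange interpolation at these points proves the claim.

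Finally, let $C$ be a uniform team of size $s$, in random order. It contains $i$ with probability $s/n$. Given this, the number of predecessors of $i$ is uniform on $\{0,\dots,s-1\}$, and given their number, they form a uniform subset of $[n]\setminus\{i\}$. Jensen's inequality gives
\[
\E\Big[\frac1s\sum_{i\in C}\varphi_i^C(u)^2\Big]\le\frac1n\cdot\frac1s\sum_{j=0}^{s-1}Q(j)\lesssim\frac{\|u\|_\pp^2}n .
\]
The Shapley Value is linear in the game, so it suffices to take $\eps'$ to be a small multiple of $\eps$.
\end{proof}

\subsection{Proofs of Facts}

\begin{proof}[Proof of Fact~\ref{fact:var}]
Expand $v$ around $p\one$. The monomials $\prod_{i\in S}(x_i-p)$ are orthogonal under $\mu_p$ and have second moment $(p(1-p))^{|S|}$. The coefficient of each monomial of degree $d$ occurs $d!$ times in $\nabla^dv(p\one)$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:mom}]
For scalar $g$ and $q\ge2$, the hypercontractive inequality states that $\|g\|_{L^q}\le\kappa\|g\|_{L^2}$ with $\kappa=\kappa(D,p,q)$ \cite[Chapters 9 and 10]{od}. For vector-valued $g$, the triangle inequality in $L^{q/2}$, applied to the sum of the squares of the coordinates, gives the same bound. H\"older's inequality $\|g\|_{L^2}\le\|g\|_{L^1}^{1/3}\|g\|_{L^4}^{2/3}$ then allows $L^2$ to be replaced by $L^1$.
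\end{proof}

\end{document}
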